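\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\iter}[2]{\mathbf{#1}^{(#2)}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\teq}{\triangleq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ws}[1]{[\![#1]\!]}
\newcommand{\J}{\mathsf{J}}
\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Sharp Subset Balance Condition for the Linearized Augmented Lagrangian Method with Ordered Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered-subsets (OS) algorithms for X-ray computed tomography (CT) rest on the informal assumption that the subsets are balanced. The linearized augmented Lagrangian method with ordered subsets (OS-LALM) has been observed to tolerate imbalance better than OS with Nesterov's momentum. We ask how much imbalance it tolerates, and why. The answer depends on the regularizer. Let $\mb H$ be the Hessian of the data-fitting term, $\mb H_m$ the scaled subset Hessians, and $\mb R$ a lower bound on the curvature of a convex regularizer. If $(\mb H_m-\mb H)\mb H^\dagger(\mb H_m-\mb H)\preceq4\mb R$, then OS-LALM is stable for every penalty parameter, number of subsets, and subset order. With any constant smaller than $4$, it retains the accelerated $O(1/k^2)$ and square-root linear rates, counted in subiterations, up to an error term that does not accumulate. The constant $4$ is optimal already for parallel-beam CT. There, with regularization strength $\beta$, the critical number of views per subset is asymptotic to $(4\beta)^{-1/3}$, whereas OS with Nesterov's momentum can be unstable with as many as a constant times $\beta^{-3/8}$ views per subset.
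\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{tatistical} image reconstruction allows X-ray computed tomography (CT) to work at a reduced dose. Its price is a large regularized least-squares problem in which each gradient costs a forward projection and a back-projection. Ordered-subsets (OS) algorithms \cite{hudson,erdogan} divide the views into $M$ subsets and update the image after each of them. Adding Nesterov's momentum raises the initial speed-up from about $M$ to about $M^2$, but it also amplifies the errors of the subset gradients \cite{kim}. Nien and Fessler \cite{nien14} combined OS with a linearized augmented Lagrangian (AL) method instead. Their algorithm, OS-LALM, was as fast as OS+momentum in their experiments and produced much weaker artifacts. They suggested the low-pass filter in its search direction as a possible cause, and they chose $M$ by an empirical rule that keeps a minimum number of views in each subset. The convergence theorems in \cite{nien14}, and those for the relaxed variant \cite{nien16}, concern $M=1$.

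The general theory of inexact gradients gives little reason to expect both speed and tolerance. Errors accumulate in fast gradient methods \cite{devolder,schmidt}. Accelerated linear rates survive relative gradient errors that vanish quickly enough as the condition number grows \cite{kornilov}, but Vasin and Gasnikov \cite{vasin} showed that a fixed relative error rules out the square-root dependence on the condition number, even for quadratics. Banman \textit{et al.} \cite{banman} showed that a periodically varying Hessian can make momentum methods diverge through parametric resonance. The usual remedies change the algorithm: they shrink the step size \cite{ahn,kim}, or they sample the subsets at random and store a dual variable for each \cite{spdhg}.

In this paper, we leave OS-LALM unchanged and ask how unbalanced its subsets may be. We find one matrix inequality, comparing the imbalance with the curvature of the regularizer, that guarantees stability for every AL penalty parameter and every subset order. It involves neither the condition number nor $M$, and it allows singular subset Hessians. When it holds with a margin, OS-LALM keeps both accelerated rates without error accumulation. We then evaluate the inequality for parallel-beam CT and show that it is asymptotically necessary, including its constant. This gives a sharp version, for arbitrary orders, of the views-per-subset rule in \cite{nien14}. The same model shows that the filter alone does not explain the tolerance: if the regularizer is passed through the filter along with the data term, then an arbitrarily small imbalance, in our measure, can cause instability.

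The closest conditions that we know come from primal-dual methods with a mismatched adjoint \cite{lorenz,naldi}. There, the squared norm of one fixed mismatch is bounded by a multiple of the product of two strong convexity moduli. Our condition has the same form, but the mismatch changes at every step, the comparison is made direction by direction, and strong convexity is not required. We use the standard energy function of the alternating direction method of multipliers (ADMM) \cite{he}, weighted as in accelerated primal-dual methods \cite{cp,xu}. Measuring an order by the partial sums of its gradient errors is familiar from \cite{grab}. Our instability examples use the resonance mechanism of \cite{banman} within the classical decomposition of the Radon transform \cite{logan,hamaker}.

Section~\ref{sec:bg} recalls OS-LALM. Section~\ref{sec:cond} introduces the balance condition and states its consequences. Section~\ref{sec:ct} determines the critical number of views per subset, and Section~\ref{sec:concl} concludes. All proofs are in the supplementary material at the end.

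\section{Background}\label{sec:bg}
\subsection{OS-LALM}
We study the problem
\begin{equation}
\xh\in\arg\min_{\mb x}\big\{\Psi(\mb x)\teq\ell(\mb x)+h(\mb x)\big\},\qquad \ell(\mb x)\teq\tfrac12\|\mb y-\mb{Ax}\|^2,
\end{equation}
in finite dimension, where $h$ is closed, proper, and convex, and a minimizer $\xh$ exists. Constraints are included in $h$. Partitioning the rows of $\mb A$ and $\mb y$ gives $\ell=\sum_{m=1}^M\ell_m$ with $\ell_m(\mb x)=\frac12\|\mb y_m-\mb A_m\mb x\|^2$. Let
\[
\mb H\teq\mb A'\mb A,\qquad \mb H_m\teq M\mb A_m'\mb A_m,
\]
and choose $L>0$ with $\mb H\preceq L\mb I$. A diagonal majorizer reduces to this case by rescaling $\mb x$. We write $\|\mb x\|_{\mb P}^2=\mb x'\mb{Px}$ and denote the pseudo-inverse by $\mb H^\dagger$.

Throughout, $k$ counts subiterations, so one pass through the data advances $k$ by $M$. The \emph{order} is an arbitrary sequence $m_0,m_1,\ldots$ of subset indices. With AL penalty parameters $\rho_k>0$, the OS-LALM iterates \cite{nien14} are
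\begin{equation}\label{eq:alg}
\begin{cases}
\iter s{k+1}=\rho_kM\nabla\ell_{m_k}(\iter xk)+(1-\rho_k)\iter gk\\[2pt]
\iter x{k+1}=\prox_{h/(\rho_kL)}\big(\iter xk-\frac1{\rho_kL}\iter s{k+1}\big)\\[2pt]
\iter g{k+1}=\frac{\rho_k}{\rho_k+1}M\nabla\ell_{m_{k+1}}(\iter x{k+1})+\frac1{\rho_k+1}\iter gk .
\end{cases}
\end{equation}
Unless stated otherwise, $\iter g0=M\nabla\ell_{m_0}(\iter x0)$. The choice $\rho_k=1$ gives the ordinary OS algorithm. Without its restarts and its lower cutoff, the deterministic downward continuation of \cite{nien14} is
\begin{equation}\label{eq:cont}
\rho_0=1,\qquad\rho_k=\tfrac{\pi}{k+1}\sqrt{1-\big(\tfrac{\pi}{2k+2}\big)^2}\quad(k\ge1).
\end{equation}

\subsection{Two kinds of subset error}
The error of a subset gradient splits as
\[
M\nabla\ell_m(\mb x)-\nabla\ell(\mb x)=(\mb H_m-\mb H)(\mb x-\xh)+\bs\epsilon_m,\qquad
\bs\epsilon_m\teq M\nabla\ell_m(\xh)-\nabla\ell(\xh).
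\]
The first term feeds the image error back into the algorithm and decides stability. The second persists at the solution and causes artifacts. We measure it by
\begin{equation}
\sigma\teq\sup_k\|\bs\epsilon_{m_k}\|_{\mb H^\dagger},\qquad
S\teq\sup_{j\le k}\|\bs\epsilon_{m_j}+\dots+\bs\epsilon_{m_k}\|_{\mb H^\dagger}\in[\sigma,\infty].
\end{equation}
Since $\sum_m\bs\epsilon_m=\mb 0$, a sum over distinct subsets has norm at most $M\sigma/2$. Hence $S\le M\sigma$ whenever each pass visits every subset once.

\section{Proposed balance condition}\label{sec:cond}
\subsection{Stability for every AL penalty parameter}
Let $\mb R\succeq0$ be such that $h-\frac12\|\cdot\|_{\mb R}^2$ is convex. For $\theta\ge0$, we call the subsets \emph{$\theta$-balanced} if
\begin{equation}\label{eq:bal}
(\mb H_m-\mb H)\,\mb H^\dagger\,(\mb H_m-\mb H)\preceq4\theta^2\,\mb R,\qquad m=1,\dots,M.
\end{equation}
This condition is invariant under invertible linear changes of the image variable. It suits CT because a subset of views misrepresents mainly the high spatial frequencies, where a roughness penalty has the most curvature.

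\begin{theorem}\label{thm:stab}
Suppose that the subsets are $\theta$-balanced with $\theta\le1$. Fix any $\rho_k\equiv\rho>0$ and any order. Consider two runs of \eqref{eq:alg} from arbitrary initial pairs $(\iter x0,\iter g0)$ with $\iter g0\in\operatorname{range}(\mb A')$. Their difference is bounded. If $\theta<1$ and $\mb H+\mb R\succ0$, it tends to zero geometrically. In that case, for a periodic order, all such runs converge to one and the same limit cycle.
\end{theorem}

In \cite{nien14}, the proximal mapping is usually replaced by one projected gradient step. Theorem~\ref{thm:stab} covers this implementation too. Specifically, let $h=\psi+h_0$, where $h_0$ is closed, proper, and convex, and $\psi$ is twice continuously differentiable with $\mb R\preceq\nabla^2\psi\preceq\mb D$. The theorem remains true when
\begin{equation}\label{eq:onestep}
\iter x{k+1}=\arg\min_{\mb x}\big\{h_0(\mb x)+\ip{\iter s{k+1}+\nabla\psi(\iter xk)}{\mb x}+\tfrac12\|\mb x-\iter xk\|^2_{\rho L\mb I+\mb D}\big\}.
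\end{equation}

A scalar calculation shows why $\rho$ is absent from \eqref{eq:bal}. Take $M=1$, data curvature $\lambda L$, and a quadratic regularizer with curvature $rL$. The characteristic polynomial of \eqref{eq:alg} is
\begin{equation}\label{eq:char}
\big((1+\rho)\zeta-1\big)\big((1+r/\rho)\zeta-1\big)+\lambda(2\zeta-1).
\end{equation}
For $r=0$, this is the polynomial studied in \cite{nien14}. For $r>0$, it is unchanged when $\rho$ is replaced by $r/\rho$. Lowering $\rho$ removes damping from the filter, but the longer proximal step adds damping through the regularizer. The product of the roots is at most $(1+\sqrt r)^{-2}$ for every $\rho$. For Nesterov's method with momentum near one, the product is about $1-\lambda-r$, which is much closer to one when $\lambda$ and $r$ are small and comparable.

\subsection{Deterministic downward continuation}
Let $\tau_k\teq1/\rho_k$, and suppose that for some $\nu\ge0$,
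\begin{equation}\label{eq:tau}
0\le\tau_{k+1}^2-\tau_k^2\le2\nu\tau_k\quad\text{for all }k.
\end{equation}
Define $T_k\teq\sum_{j<k}\tau_j$ and the running average $\bar{\mb x}^{(k)}\teq T_k^{-1}\sum_{j<k}\tau_j\iter x{j+1}$. From here on, $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{thm:cont}
Suppose that the subsets are $\theta$-balanced, $\tau_0=1$, \eqref{eq:tau} holds, and $\delta\teq1-\nu-\theta^2>0$. For every order and every $k\ge1$,
\begin{equation}\label{eq:rate}
\Psi(\bar{\mb x}^{(k)})-\Psi(\xh)+\frac1{T_k}\sum_{j<k}\tau_j\|\iter x{j+1}-\xh\|_{\mb R}^2
\le\frac C{\delta^2}\left(\frac{\|\iter x0-\xh\|^2_{L\mb I+\mb R}}{T_k}+\min\Big\{\sigma^2,\frac{kS^2}{T_k}\Big\}\right).
\end{equation}
The sequence \eqref{eq:cont} satisfies \eqref{eq:tau} with $\nu=0.36$. For that sequence and any $\theta<0.8$,
\begin{equation}\label{eq:rate2}
\Psi(\bar{\mb x}^{(k)})-\Psi(\xh)\le\frac C{(0.64-\theta^2)^2}\left(\frac{\|\iter x0-\xh\|^2_{L\mb I+\mb R}}{k^2}+\min\Big\{\sigma^2,\frac{S^2}k\Big\}\right).
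\end{equation}
\end{theorem}

After $p$ passes, $k=Mp$, so the first term of \eqref{eq:rate2} shows the full $M^2$ speed-up. The second term never grows, in contrast with the inexact fast gradient bounds in \cite{devolder,schmidt}. It tends to zero if every pass visits each subset once. The sum in \eqref{eq:rate} concerns the unaveraged images; for a roughness penalty, it bounds the roughness of their errors. For any $\theta<1$, the slower sequence $\tau_k=1+(1-\theta^2)k/3$ satisfies \eqref{eq:tau} with $\nu=(1-\theta^2)/2$ and gives the same orders in $k$.

\subsection{Fixed AL penalty parameter}
Under quadratic growth, which holds in particular when $\mb H+\mb R\succeq\mu\mb I$, we obtain a bound on the last iterate.

\begin{theorem}\label{thm:lin}
Suppose that the subsets are $\theta$-balanced with $\delta\teq1-\theta^2>0$, and that $\Psi(\mb x)-\Psi(\xh)\ge\frac\mu2\|\mb x-\xh\|^2$ for all $\mb x$, where $0<\mu\le L$. Let $\rho_k\equiv\rho\in[\sqrt{\mu/L},1]$. For every order and every $k\ge1$,
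\begin{equation}\label{eq:lin}
\mu\|\iter xk-\xh\|^2\le C\exp\Big(-\frac{c\,\delta\mu k}{\rho L}\Big)\big(\Psi(\iter x0)-\Psi(\xh)+\sigma^2\big)+\frac C{\delta^2}\min\{\sigma^2,\rho S^2\}.
\end{equation}
\end{theorem}

The factor $1/\rho$ in the exponent agrees with the speed-up observed in \cite{nien14}, and it costs nothing in the error term. At $\rho=\sqrt{\mu/L}$, the transient shrinks by a fixed factor every $O(\delta^{-1}\sqrt{L/\mu})$ subiterations. Condition \eqref{eq:bal} permits relative errors of fixed size: for $\mb R=\mb H$, it reads $(1-2\theta)\mb H\preceq\mb H_m\preceq(1+2\theta)\mb H$. This is consistent with the lower bound in \cite{vasin}, because OS-LALM also has exact access to $h$.

\section{Number of subsets}\label{sec:ct}
\subsection{Parallel-beam model}
Let the images be the real polynomials of degree at most $N$ on the unit disk, with the $L^2$ inner product. Let $\mb P_\phi$ replace an image by its mean over each chord perpendicular to $(\cos\phi,\sin\phi)$. We take $V=Ms>N$ views at the angles $\phi_j=j\pi/V$ and set
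\[
\ell(\mb x)=\frac1{2V}\sum_{j=0}^{V-1}\|\mb y_j-\mb P_{\phi_j}\mb x\|^2 .
\]
This is weighted least squares for the Radon transform, with each ray weighted by the reciprocal of its length. Subset $m$ consists of the $s$ equally spaced views with $j\equiv m\pmod M$. Each $\mb P_\phi$ is an orthogonal projector, so we take $L=1$. The \emph{natural order} is $m_k\equiv k\pmod M$.

With $\mb p$ denoting position, define the roughness
\[
\J(\mb x)\teq\int_{|\mb p|<1}\big(|\nabla\mb x|^2-(\mb p\cdot\nabla\mb x)^2\big)\,d\mb p .
\]
We say that $h$ has \emph{strength} $\beta>0$ if $h-\frac\beta2\J$ is convex. An example is $\frac\beta2\int|\nabla\mb x|^2$ plus any convex penalty and any convex constraint.

\subsection{Critical number of views per subset}
For quadratic $h$, the algorithms considered here are affine recursions. We call such a recursion \emph{unstable} if, for zero data, it has a solution, defined from some subiteration on, whose state grows geometrically from pass to pass. For any data, an arbitrarily small perturbation of the state can then be amplified without bound.

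\begin{theorem}\label{thm:ct}
In the parallel-beam model, the following statements hold.
\begin{enumerate}
\item[(a)] For every regularizer of strength $\beta$, every $M$, and every $N<V$, the subsets are $\theta$-balanced with
\begin{equation}\label{eq:theta}
\theta=\big(4\beta\,s(s+1)(s+2)\big)^{-1/2}.
\end{equation}
\item[(b)] If $4\beta\,s(s+1)(s+2)\le1-C/\sqrt s$, then there are $M\ge2$ and $\rho\in(0,1)$ such that OS-LALM with $h=\frac\beta2\J$ and the natural order is unstable for all $N$ with $s\le N<V$.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:stab} fails for every $\theta>1$, and the constant $4$ cannot be increased. As $\beta\to0$, the number of views per subset beyond which OS-LALM is stable for all $M$, all $\rho$, and all orders is
\begin{equation}\label{eq:sstar}
s^\star=(1+o(1))\,(4\beta)^{-1/3}.
\end{equation}
The resulting rule $M\le V/s^\star$ has the form proposed for axial scans in \cite{nien14}. Its constant depends on the regularization strength and not on the total number of views. If $s\ge\beta^{-1/3}$, then $\theta\le1/2$, and Theorems~\ref{thm:cont} and \ref{thm:lin} apply with absolute constants, the former with the sequence \eqref{eq:cont}.

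\subsection{Comparison with OS+momentum}
Consider OS+momentum with the regularizer handled by either its gradient or its proximal mapping:
\begin{equation}\label{eq:mom}
\begin{cases}
\iter x{k+1}=\iter vk-M\nabla\ell_{m_k}(\iter vk)-\nabla h(\iter vk)\quad\text{or}\quad
\iter x{k+1}=\prox_h\big(\iter vk-M\nabla\ell_{m_k}(\iter vk)\big)\\[2pt]
\iter v{k+1}=\iter x{k+1}+\alpha_k(\iter x{k+1}-\iter xk).
\end{cases}
\end{equation}
We assume $\alpha_k\to1$, as in the usual $O(1/k^2)$ schemes. To isolate the effect of the filter, we also consider \emph{fully filtered} OS-LALM. This is \eqref{eq:alg} with $M\nabla\ell_m+\nabla h$ in place of $M\nabla\ell_m$ and the identity in place of the proximal mapping.

\begin{theorem}\label{thm:mom}
Let $h=\frac\beta2\J$, $N=s$, and $C\le s\le c\beta^{-3/8}$. There is $M\ge2$ such that, with the natural order, both versions of \eqref{eq:mom} are unstable, and so is fully filtered OS-LALM for every fixed $\rho\in(0,1/(s+1)]$. This happens although $\mb H_m+\nabla^2h\preceq\mb I$ for all $m$.
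\end{theorem}

Since $3/8>1/3$, these examples include arbitrarily small values of $\theta$ in \eqref{eq:theta}. On them, \eqref{eq:alg} is stable for every $\rho$, while the same filter applied to the same cost function is unstable for small $\rho$. The two methods differ only in how they treat the regularizer.

\section{Conclusion}\label{sec:concl}
OS-LALM draws damping from the regularizer, and condition \eqref{eq:bal} states how much subset imbalance this damping absorbs. With a margin, the condition yields accelerated rates in every order without error accumulation. Its constant is optimal, and in parallel-beam CT it gives the threshold \eqref{eq:sstar}.

That threshold is for the worst order and the worst fixed $\rho$. A good order, such as bit reversal, may need far fewer views, so our results do not certify the particular subset counts used in \cite{nien14}. The condition also requires curvature in the directions where the subsets disagree, which total variation alone does not provide. Thresholds for specific orders, the effect of adaptive restart, and cone-beam geometries are not addressed here.

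\section*{Supplementary Material}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

\subsection*{A. The error system}
Let $\mb B\teq\mb{AH}^\dagger$. Then $\mb{BH}=\mb A$, $\mb B'\mb B=\mb H^\dagger$, and $\mb A'\mb B$ is the identity on $\operatorname{range}(\mb A')$. This range contains all subset gradients and hence all $\iter gk$. Put $\mb K_m\teq\mb B(\mb H_m-\mb H)$ and $\mb e_m\teq\mb B\bs\epsilon_m$. Condition \eqref{eq:bal} says that
\begin{equation}\label{eq:K}
\|\mb K_m\mb x\|\le2\theta\|\mb x\|_{\mb R}\quad\text{for all }\mb x.
\end{equation}
We use subscripts for error variables and study the system
\begin{align}
\mb 0&=\rho_kL(\mb x_{k+1}-\mb x_k)+\bs\xi_{k+1}+\mb A'\big[\rho_k(\mb{Ax}_k+\bs\eta_k)+(1-\rho_k)\mb z_k+\mb n_k\big],\label{eq:E1}\\
(1+\rho_k)\mb z_{k+1}&=\mb z_k+\rho_k(\mb{Ax}_{k+1}+\bs\eta_{k+1}),\qquad\bs\eta_k\teq\mb K_{m_k}\mb x_k+\mb b_k,\label{eq:E2}
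\end{align}
with inputs $\mb b_k$ and $\mb n_k$. The proximal step in \eqref{eq:alg} means that $\rho_kL(\iter x{k+1}-\iter xk)+\iter s{k+1}+\bs\xi^{(k+1)}=\mb 0$ for some $\bs\xi^{(k+1)}\in\partial h(\iter x{k+1})$. Also, $\hat{\bs\xi}\teq-\nabla\ell(\xh)\in\partial h(\xh)$. The system therefore has the following three instances.

\emph{Instance 0.} Let $\mb x_k$, $\bs\xi_k$, and $\mb z_k$ be the differences of $\iter xk$, $\bs\xi^{(k)}$, and $\mb B\iter gk$ between two runs. Then $\mb b_k=\mb n_k=\mb 0$.

\emph{Instance I.} Let $\mb x_k=\iter xk-\xh$, $\bs\xi_k=\bs\xi^{(k)}-\hat{\bs\xi}$, and $\mb z_k=\mb B(\iter gk-\nabla\ell(\xh))$. Then $\mb b_k=\mb e_{m_k}$ and $\mb n_k=\mb 0$.

\emph{Instance II.} Define $\mb f_0=\mb 0$ and $(1+\rho_k)\mb f_{k+1}=\mb f_k+\rho_k\mb e_{m_{k+1}}$. Keep $\mb x_k$ and $\bs\xi_k$ from Instance I, and subtract $\mb f_k$ from $\mb z_k$. Then $\mb b_k=\mb 0$ and $\mb n_k=\rho_k\mb e_{m_k}+(1-\rho_k)\mb f_k$. We use this instance only when $S<\infty$.

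In each instance, let $\mb G\teq L\mb I-\mb H\succeq0$ and
\[
\mb u_k\teq\mb z_k-\bs\eta_k,\quad
W_k\teq\|\mb x_k\|_{\mb G}^2+\|\mb u_k\|^2+\tau_k^2\|\mb z_k\|^2,\quad
d_k\teq\ip{\bs\xi_k}{\mb x_k},\quad Q_k\teq d_k+\|\mb z_k\|^2,
\]
where $d_k$ and $Q_k$ are defined for $k\ge1$. Convexity of $h-\frac12\|\cdot\|_{\mb R}^2$ gives $d_k\ge\|\mb x_k\|_{\mb R}^2$. For $\theta\le1$ and $k\ge1$, \eqref{eq:K} then gives
\begin{equation}\label{eq:u}
\|\mb u_k\|\le\|\mb z_k\|+\|\bs\eta_k\|\le\sqrt{5Q_k}+\|\mb b_k\|.
\end{equation}
Equation \eqref{eq:E2} can be written as
\begin{equation}\label{eq:Ax}
\mb{Ax}_{k+1}=\mb u_{k+1}+\tau_k(\mb z_{k+1}-\mb z_k).
\end{equation}

\begin{lemma}\label{lem:energy}
If \eqref{eq:bal} and \eqref{eq:tau} hold and $\delta=1-\nu-\theta^2\ge0$, then
\begin{equation}\label{eq:energy}
W_{k+1}-W_k+\|\mb{Ax}_{k+1}-\mb u_k\|^2+\delta\tau_kQ_{k+1}
\le2\tau_k\big(\|\mb b_{k+1}\|\|\mb z_{k+1}\|+\|\mb n_k\|\|\mb{Ax}_{k+1}\|\big).
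\end{equation}
\end{lemma}
\begin{proof}
Write $\Delta\mb x=\mb x_{k+1}-\mb x_k$, and define $\Delta\mb u$ and $\Delta\mb z$ likewise. Substituting $L\mb I=\mb G+\mb A'\mb A$ and \eqref{eq:Ax} into \eqref{eq:E1} gives
\[
\rho_k\mb G\Delta\mb x+\bs\xi_{k+1}+\mb A'(\mb z_{k+1}+\rho_k\Delta\mb u+\mb n_k)=\mb 0 .
\]
Take the inner product with $2\tau_k\mb x_{k+1}$. By \eqref{eq:Ax},
\[
\tau_k\ip{\mb z_{k+1}+\rho_k\Delta\mb u}{\mb{Ax}_{k+1}}
=\tau_k\ip{\mb z_{k+1}}{\mb u_{k+1}}+\tau_k^2\ip{\mb z_{k+1}}{\Delta\mb z}+\ip{\mb u_{k+1}}{\Delta\mb u}+\tau_k\ip{\Delta\mb u}{\Delta\mb z}.
\]
Now use $2\ip{\mb z_{k+1}}{\Delta\mb z}=\|\mb z_{k+1}\|^2-\|\mb z_k\|^2+\|\Delta\mb z\|^2$, its analogues for $\mb u$ and $\mb x$, and $\Delta\mb u+\tau_k\Delta\mb z=\mb{Ax}_{k+1}-\mb u_k$. We obtain
\begin{multline}\label{eq:ident}
W_{k+1}-W_k+\|\Delta\mb x\|_{\mb G}^2+\|\mb{Ax}_{k+1}-\mb u_k\|^2\\
+2\tau_k\big(d_{k+1}+\ip{\mb z_{k+1}}{\mb u_{k+1}}+\ip{\mb n_k}{\mb{Ax}_{k+1}}\big)=(\tau_{k+1}^2-\tau_k^2)\|\mb z_{k+1}\|^2 .
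\end{multline}
The right side is at most $2\nu\tau_k\|\mb z_{k+1}\|^2$. Omitting the index $k+1$, we have from \eqref{eq:K}
\[
d+\ip{\mb z}{\mb u}-\nu\|\mb z\|^2\ge d-2\theta\sqrt d\,\|\mb z\|+(1-\nu)\|\mb z\|^2-\|\mb b\|\|\mb z\|\ge\tfrac\delta2Q-\|\mb b\|\|\mb z\|.
\]
The last step holds because the quadratic form in $(\sqrt d,\|\mb z\|)$ has determinant $\delta$ and trace in $[1,2]$.
\end{proof}

\begin{lemma}\label{lem:noise}
Suppose in addition that $\delta>0$ and $\tau_0\ge1$. In Instance I, let $E_k=W_k$ and $\varepsilon_k=2\tau_k\sigma^2$. In Instance II, let $E_k=W_k+\frac\delta{10}\|\mb u_k\|^2$ and $\varepsilon_k=48S^2$. In both instances,
\begin{gather}
E_{k+1}+\tfrac12\|\mb{Ax}_{k+1}-\mb u_k\|^2+\tfrac\delta2\tau_kQ_{k+1}\le E_k+\varepsilon_k/\delta,\label{eq:step}\\
\tau_k\big(\|\mb b_{k+1}\|^2+\|\mb n_k\|^2\big)\le\varepsilon_k,\qquad
E_0\lesssim L\|\mb x_0\|^2+\tau_0^2\big(\|\mb x_0\|^2_{\mb H+\mb R}+\sigma^2\big).\label{eq:inputs}
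\end{gather}
\end{lemma}
\begin{proof}
In Instance I, \eqref{eq:step} follows from \eqref{eq:energy} and $2\sigma\|\mb z_{k+1}\|\le\frac\delta2Q_{k+1}+2\sigma^2/\delta$.

In Instance II, we have
\[
\tau_{k+1}\mb f_{k+1}=\frac{\tau_{k+1}}{\tau_k+1}\,(\tau_k\mb f_k+\mb e_{m_{k+1}}),
\]
and the fraction lies in $[0,1]$ by \eqref{eq:tau}. By induction, $\tau_k\mb f_k$ is a convex combination of $\mb 0$ and the sums $\mb e_{m_j}+\dots+\mb e_{m_k}$ with $j\le k$. Hence $\tau_k\|\mb f_k\|\le S$ and $\tau_k\|\mb n_k\|\le2S$. The right side of \eqref{eq:energy} is therefore at most
\[
4S\|\mb{Ax}_{k+1}\|\le\tfrac12\|\mb{Ax}_{k+1}-\mb u_k\|^2+8S^2+\tfrac\delta{10}\|\mb u_k\|^2+40S^2/\delta .
\]
By \eqref{eq:u}, $\frac\delta{10}\|\mb u_{k+1}\|^2\le\frac\delta2\tau_kQ_{k+1}$, and \eqref{eq:step} follows.

The first bound in \eqref{eq:inputs} follows from $\|\mb b_k\|\le\sigma$ in Instance I and from $\tau_k\|\mb n_k\|\le2S$ in Instance II. For the second, use \eqref{eq:K} with $\mb z_0=\mb{Ax}_0+\mb K_{m_0}\mb x_0+\mb e_{m_0}$, and note that $\mb u_0$ is either $\mb{Ax}_0$ or $\mb{Ax}_0+\mb e_{m_0}$.
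\end{proof}

In Instances I and II, we also use the convex function $D(\mb x)\teq h(\xh+\mb x)-h(\xh)-\ip{\hat{\bs\xi}}{\mb x}$. It satisfies $D(\mb 0)=0$ and $D(\mb x)\ge\frac12\|\mb x\|_{\mb R}^2$. For $k\ge1$, we have $\bs\xi_k\in\partial D(\mb x_k)$, and so $D(\mb x_k)\le d_k$. Moreover,
\begin{equation}\label{eq:gap}
\Psi(\xh+\mb x)-\Psi(\xh)=D(\mb x)+\tfrac12\|\mb{Ax}\|^2 .
\end{equation}

\subsection*{B. Proof of Theorem \ref{thm:stab}}
Apply Lemma~\ref{lem:energy} to Instance 0 with $\nu=0$ and $\tau=1/\rho$:
\begin{equation}\label{eq:mono}
W_{k+1}+\|\mb{Ax}_{k+1}-\mb u_k\|^2+(1-\theta^2)\tau Q_{k+1}\le W_k .
\end{equation}
Thus $W_k$ is non-increasing. By the triangle inequality,
\begin{equation}\label{eq:xbd}
\sqrt L\,\|\mb x_{k+1}\|\le\big(\|\mb x_{k+1}\|_{\mb G}^2+\|\mb{Ax}_{k+1}-\mb u_k\|^2\big)^{1/2}+\|\mb u_k\|,
\end{equation}
and the right side is at most $2\sqrt{W_k}$. The difference of the split gradients is $\mb A'\mb z_k$, which is also controlled by $\sqrt{W_k}$. This proves boundedness.

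Let $\theta<1$ and $\mb H+\mb R\succ0$. By \eqref{eq:u} and \eqref{eq:Ax}, a constant multiple of $Q_{k+1}+Q_{k+2}$ bounds $\|\mb z_{k+2}\|^2$, $\|\mb u_{k+2}\|^2$, and $\|\mb x_{k+2}\|^2_{\mb H+\mb R}$. With \eqref{eq:mono}, this gives $W_{k+2}\le C_1(W_k-W_{k+2})$, where $C_1$ depends on the problem and on $\rho$ but not on $k$. Hence $W_k\to0$ geometrically. If the order is periodic, compare a run with its own shift by one period. The state at each phase of the period then forms a Cauchy sequence. By continuity of the proximal mapping, the limits form a periodic run, and this run attracts all the others.

Finally, consider \eqref{eq:onestep}. The gradients of $\psi$ in the two runs differ by $\mb R_k\mb x_k$, where $\mb R_k$ is an averaged Hessian with $\mb R\preceq\mb R_k\preceq\mb D$. Equations \eqref{eq:E1} and \eqref{eq:ident} hold with $\bs\xi_{k+1}$ equal to $\mb R_k\mb x_k+\mb D(\mb x_{k+1}-\mb x_k)$ plus a difference of subgradients of $h_0$. Therefore
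\[
d_{k+1}\ge\|\mb x_{k+1}\|_{\mb D}^2-\ip{(\mb D-\mb R_k)\mb x_k}{\mb x_{k+1}}
\ge\|\mb x_{k+1}\|_{\mb R}^2+\tfrac12\big(\|\mb x_{k+1}\|_{\mb D-\mb R}^2-\|\mb x_k\|_{\mb D-\mb R}^2\big).
\]
So \eqref{eq:mono} holds with $W_k+\tau\|\mb x_k\|_{\mb D-\mb R}^2$ in place of $W_k$ and $\|\mb x_k\|_{\mb R}^2+\|\mb z_k\|^2$ in place of $Q_k$. The rest of the argument is unchanged. \hfill$\square$

\subsection*{C. Proof of Theorem \ref{thm:cont}}
Work in Instance I or II. Let $T=T_k\ge1$ and $\mathcal B\teq E_0+\delta^{-1}\sum_{j<k}\varepsilon_j$. Summing \eqref{eq:step} and using \eqref{eq:inputs} gives
\begin{equation}\label{eq:sums}
E_k\le\mathcal B,\qquad\sum_{j<k}\tau_jQ_{j+1}\le2\mathcal B/\delta,\qquad\sum_{j<k}\tau_j\|\mb b_{j+1}\|^2\le\mathcal B .
\end{equation}
Let $\bar{\mb x}=\bar{\mb x}^{(k)}-\xh$. Both $D(\bar{\mb x})$, by convexity, and $T^{-1}\sum_{j<k}\tau_j\|\mb x_{j+1}\|_{\mb R}^2$ are at most $2\mathcal B/(\delta T)$.

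To bound $\mb A\bar{\mb x}$, multiply \eqref{eq:Ax} by $\tau_j$ and sum by parts:
\[
T\mb A\bar{\mb x}=\tau_k^2\mb z_k-\mb z_0+\sum_{j<k}\tau_j\Big[\Big(1-\frac{\tau_{j+1}^2-\tau_j^2}{\tau_j}\Big)\mb z_{j+1}-\bs\eta_{j+1}\Big].
\]
By \eqref{eq:tau}, $\tau_k^2\le1+2\nu T\le3T$. Hence the first two terms have norm $\lesssim\sqrt{T\mathcal B}$. The factor in parentheses lies in $[-1,1]$. By \eqref{eq:u}, \eqref{eq:sums}, and the Cauchy--Schwarz inequality, the sum has norm $\lesssim\sqrt{T\mathcal B/\delta}$. Thus $\|\mb A\bar{\mb x}\|^2\lesssim\mathcal B/(\delta T)$. By \eqref{eq:gap}, the left side of \eqref{eq:rate} is $\lesssim\mathcal B/(\delta T)$.

By \eqref{eq:inputs}, $\mathcal B\lesssim\|\mb x_0\|_{L\mb I+\mb R}^2+T\sigma^2/\delta$ in Instance I. Since $\sigma\le S$, we also have $\mathcal B\lesssim\|\mb x_0\|_{L\mb I+\mb R}^2+kS^2/\delta$ in Instance II. The smaller bound gives \eqref{eq:rate}.

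It remains to check the sequence \eqref{eq:cont}. Since $1<\tau_1^2<1.06$, \eqref{eq:tau} holds at $k=0$. For $n=k+1\ge2$ and $a=\pi/2$,
\[
\pi^2\tau_k^2=n^2+a^2+\frac{a^4}{n^2-a^2}.
\]
The last term is positive, decreasing in $n$, and less than $4$. By the Cauchy--Schwarz inequality,
\[
0\le\pi^2(\tau_{k+1}^2-\tau_k^2)\le2n+1\le2\sqrt{1+\pi^{-2}}\sqrt{n^2+a^2}\le2\pi\sqrt{1+\pi^{-2}}\;\tau_k .
\]
As $\sqrt{1+\pi^{-2}}/\pi<0.36$, \eqref{eq:tau} holds with $\nu=0.36$. Finally, $\tau_k\ge(k+1)/\pi$ gives $T_k\ge k^2/(2\pi)$, which yields \eqref{eq:rate2}. \hfill$\square$

\subsection*{D. Proof of Theorem \ref{thm:lin}}
Work in Instance I or II with $\nu=0$. Here $\tau=1/\rho$ and $\varepsilon=\varepsilon_k$ are constant, and $1\le\tau\le\rho L/\mu$. Let $\gamma=c_0\delta\mu/(\rho L)$, where $c_0\le1/2$ will be chosen at the end, and let $\Gamma=1+\gamma$. Then $\gamma\le\rho/2$. Until $c_0$ is chosen, no implied constant depends on it. Fix $k\ge1$. For a scalar sequence $(a_j)$, write
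\[
\ws a\teq\sum_{j=1}^k\Gamma^{j-1}a_j,\qquad\text{so that}\qquad\sum_{j=0}^{k-1}\Gamma^ja_j=a_0+\Gamma\ws a-\Gamma^ka_k .
\]
Set $\mathcal B\teq E_0+\gamma\ws E+\Gamma^k\varepsilon/(\delta\gamma)$. We will show that $\gamma\ws E\le\mathcal B/2$.

\emph{Step 1: the weighted energy.} Summing \eqref{eq:step} with weights $\Gamma^j$ gives
\[
\Gamma^kE_k+\tfrac12\Gamma^{k-1}\|\mb{Ax}_k-\mb u_{k-1}\|^2+\tfrac\delta2\tau\ws Q\le\mathcal B .
\]
Stopping one step earlier gives $\Gamma^{k-1}E_{k-1}\le\mathcal B$. Together with \eqref{eq:xbd} and \eqref{eq:inputs}, these bounds yield
\begin{equation}\label{eq:s1}
L\Gamma^k\|\mb x_k\|^2\lesssim\mathcal B,\qquad
\tau\ws{Q+\|\mb b\|^2+\|\mb n\|^2}+\tau^2\|\mb z_0\|^2\lesssim\mathcal B/\delta .
\end{equation}

\emph{Step 2: the filtered image error.} If two non-negative sequences satisfy $(1+\rho)p_{j+1}\le p_j+\rho a_{j+1}$, then weighted summation gives
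\begin{equation}\label{eq:filter}
\Gamma^kp_k+\tfrac\rho2\ws p\le p_0+\rho\ws a .
\end{equation}
Define $\mb w_0=\mb 0$ and $(1+\rho)\mb w_{j+1}=\mb w_j+\rho\mb x_{j+1}$. By \eqref{eq:E2}, the sequence $\mb z_j-\mb{Aw}_j$ obeys the same recursion, with input $\bs\eta_{j+1}$ and initial value $\mb z_0$. By convexity, \eqref{eq:filter} applies to each of the pairs
\[
(p_j,a_j)=(\|\mb w_j\|^2,\|\mb x_j\|^2),\qquad(D(\mb w_j),d_j),\qquad(\|\mb z_j-\mb{Aw}_j\|^2,\|\bs\eta_j\|^2).
\]
Let $F_j\teq D(\mb w_j)+\frac12\|\mb{Aw}_j\|^2$. By \eqref{eq:gap} and quadratic growth, $F_j\ge\frac\mu2\|\mb w_j\|^2$. The three pairs, with \eqref{eq:u} and \eqref{eq:s1}, give
\begin{equation}\label{eq:s2}
\Gamma^k\|\mb w_k\|^2\le\rho\ws{\|\mb x\|^2},\qquad\tau\ws F\lesssim\mathcal B/\delta .
\end{equation}

\emph{Step 3: the unfiltered image error.} Let $X_j\teq L\ip{\mb x_j}{\mb w_j}$. Since $\mb w_{j+1}-\mb w_j=\rho(\mb x_{j+1}-\mb w_{j+1})$,
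\begin{equation}\label{eq:cross}
\rho L\|\mb x_{j+1}\|^2=(1+\rho)X_{j+1}-X_j+\tau Y_j,\qquad Y_j\teq-\rho L\ip{\mb x_{j+1}-\mb x_j}{\mb w_j}.
\end{equation}
We have $X_0=Y_0=0$. For $j\ge1$, the bracket in \eqref{eq:E1} equals $2\mb z_j-\mb z_{j-1}+\mb n_j$. The subgradient inequality and $D\ge0$ give $\ip{\bs\xi_{j+1}}{\mb w_j}\le D(\mb w_j)+d_{j+1}$. Hence
\[
Y_j\le d_{j+1}+F_j+\tfrac12\|2\mb z_j-\mb z_{j-1}+\mb n_j\|^2 .
\]
Summing \eqref{eq:cross} with weights $\Gamma^j$ and using \eqref{eq:s1} and \eqref{eq:s2}, we obtain
\[
\rho L\ws{\|\mb x\|^2}\le\Gamma^kX_k+(\rho-\gamma)\ws X+C\mathcal B/\delta .
\]
By Young's inequality and Step 2,
\[
\Gamma^kX_k\le L\Gamma^k\|\mb x_k\|^2+\tfrac{\rho L}4\ws{\|\mb x\|^2},\qquad
(\rho-\gamma)\ws X\le\tfrac{\rho L}2\ws{\|\mb x\|^2}+\tfrac{\rho L}\mu\ws F .
\]
Absorbing the terms in $\ws{\|\mb x\|^2}$ and dividing by $\rho$ gives
\[
L\ws{\|\mb x\|^2}\lesssim\Big(\tau+\frac{\rho L}\mu\Big)\frac{\mathcal B}\delta\lesssim\frac{\rho L}{\delta\mu}\,\mathcal B .
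\]

\emph{Step 4: conclusion.} By \eqref{eq:u}, $E_j\lesssim L\|\mb x_j\|^2+\tau^2Q_j+\|\mb b_j\|^2$ for $j\ge1$. Steps 1 and 3 then give $\ws E\lesssim\rho L\mathcal B/(\delta\mu)$, that is, $\gamma\ws E\lesssim c_0\mathcal B$. Choose the absolute constant $c_0$ so that $\gamma\ws E\le\mathcal B/2$. Then $\mathcal B\le2E_0+2\Gamma^k\varepsilon/(\delta\gamma)$, and \eqref{eq:s1} gives
\[
\mu\|\mb x_k\|^2\lesssim\Gamma^{-k}\frac\mu LE_0+\frac{\rho\varepsilon}{\delta^2}.
\]
Since $\tau^2\le L/\mu$, \eqref{eq:inputs} and \eqref{eq:gap} show that $\frac\mu LE_0\lesssim\Psi(\iter x0)-\Psi(\xh)+\sigma^2$. Also, $\Gamma^{-k}\le e^{-\gamma k/2}$. Finally, $\rho\varepsilon$ is $2\sigma^2$ in Instance I and $48\rho S^2$ in Instance II. This proves \eqref{eq:lin}. \hfill$\square$

\subsection*{E. Proof of Theorem \ref{thm:ct}}
We use the following classical facts \cite{logan,hamaker,dunkl}. Let $\mathcal V_n$ be the space of polynomials of degree at most $n$ that are orthogonal on the disk to all polynomials of lower degree. Its complexification has the orthonormal Zernike basis $Z_{n,l}$, $l=-n,-n+2,\dots,n$, with $Z_{n,-l}=\overline{Z_{n,l}}$. The operator $\mb P_\phi$ preserves $\mathcal V_n$ and acts there as the orthogonal projector onto the ridge polynomial $(n+1)^{-1/2}\sum_le^{-il\phi}Z_{n,l}$. Moreover, $\frac\beta2\J=\frac12\|\cdot\|_{\mb R}^2$, where $\mb R$ is multiplication by $\beta n(n+2)$ on $\mathcal V_n$.

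\emph{Part (a).} Averaging over the angles of subset $m$ shows that, on $\mathcal V_n$,
\begin{equation}\label{eq:entries}
(\mb H_m)_{l,l'}=\begin{cases}\dfrac{e^{-i(l-l')m\pi/V}}{n+1},&\text{if $2s$ divides $l-l'$,}\\[6pt]0,&\text{otherwise.}\end{cases}
\end{equation}
The same calculation with all $V>n$ views gives $\mb H=\mb I/(n+1)$ on $\mathcal V_n$. Let $j=\lfloor n/s\rfloor$. Each row of the Hermitian matrix $(n+1)(\mb H_m-\mb H)$ has at most $j$ nonzero entries, all of modulus one. Hence
\[
(\mb H_m-\mb H)\mb H^{-1}(\mb H_m-\mb H)\preceq\frac{j^2}{n+1}\mb I\quad\text{on }\mathcal V_n .
\]
To obtain \eqref{eq:bal} with \eqref{eq:theta}, it suffices to show that $j^2s(s+1)(s+2)\le n(n+1)(n+2)$. This is trivial for $j=0$. For $j\ge1$, it follows from $n\ge js$ and
\[
(js+1)(js+2)-j(s+1)(s+2)=(j-1)(js^2-2)\ge0 .
\]

\emph{Part (b).} Identify the real image $aZ_{s,-s}+\bar aZ_{s,s}$ with $a\in\mathbb C$, and let
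\[
\lambda\teq\frac1{s+1},\qquad r\teq\beta s(s+2)=\frac\lambda{4\theta^2},\qquad\omega\teq\frac\pi M .
\]
By \eqref{eq:entries}, this plane is invariant under $\mb R$ and every $\mb H_m$. In the natural order,
\[
\mb Ra=ra,\qquad\mb H_{m_k}a=\lambda(a+e^{2i\omega k}\bar a).
\]
With zero data, we seek a solution $\iter xk=a\zeta^k$, where $\zeta=\varrho e^{i\omega}$, $\varrho>1$, and $a\ne0$. The subset gradient is then $G_k=\lambda(a+\bar a)\zeta^k$. The first and third lines of \eqref{eq:alg} hold with
\[
\iter gk=\frac{\rho\zeta}{(1+\rho)\zeta-1}G_k,\qquad\iter s{k+1}=\frac{\rho(2\zeta-1)}{(1+\rho)\zeta-1}G_k .
\]
The second line, $(\rho+r)\iter x{k+1}-\rho\iter xk+\iter s{k+1}=0$, becomes
\begin{equation}\label{eq:mode}
a\,p(\zeta)+\bar a\,\lambda(2\zeta-1)=0,
\end{equation}
where $p$ is the polynomial \eqref{eq:char}. Equation \eqref{eq:mode} has a solution $a\neq0$ whenever $|p(\zeta)|=\lambda|2\zeta-1|$. Now $p$ has degree two, and $|2e^{i\omega}-1|\ge1$. By the intermediate value theorem in $\varrho$, a growing solution therefore exists as soon as
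\begin{equation}\label{eq:crit}
|p(e^{i\omega})|<\lambda .
\end{equation}

Under the hypothesis of (b), $r<\lambda/4$. Choose $\rho=\sqrt r$, $\omega_0=\sqrt{\lambda-r}$, and $M=\lceil\pi/\omega_0\rceil$. Then $\omega=\omega_0+O(\lambda)$, and
\[
p(e^{i\omega})=(\sqrt r+i\omega_0)^2+\lambda+O(\lambda^{3/2})=2r+2i\sqrt{r(\lambda-r)}+O(\lambda^{3/2}),
\]
with absolute implied constants. The main term has modulus $2\sqrt{r\lambda}=\lambda/\theta$. The hypothesis gives $1/\theta\le1-C/(2\sqrt s)$, so \eqref{eq:crit} holds when $C$ is large enough. \hfill$\square$

\subsection*{F. Proof of Theorem \ref{thm:mom}}
We use the same plane and the same $\lambda$ and $r$. First take $\alpha_k\equiv1$ in \eqref{eq:mom}. For each method, we seek a solution in which the gradient is evaluated at $a\zeta^k$ and the other variables are multiples of $\zeta^k$. Substitution again gives \eqref{eq:mode}, now with
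\[
p(\zeta)=\begin{cases}
(\zeta-1)^2+(\lambda+r)(2\zeta-1),&\text{for the gradient version of \eqref{eq:mom},}\\
(\zeta-1)^2+r\zeta^2+\lambda(2\zeta-1),&\text{for the proximal version of \eqref{eq:mom},}\\
((1+\rho)\zeta-1)(\zeta-1)+(\lambda+r)(2\zeta-1),&\text{for fully filtered OS-LALM.}
\end{cases}
\]
The hypothesis $s\le c\beta^{-3/8}$ gives $r\le3\beta s^2\le3c^{8/3}s^{-2/3}$. We may therefore assume that $r\le1/2$ and $s\ge3$. Let $\omega_0=\sqrt{\lambda+r}<1$ and $M=\lceil\pi/\omega_0\rceil$. Then $\omega=\omega_0+O(\omega_0^2)$, and in the third case $\rho\le\lambda\le\omega_0^2$. In all three cases, the terms of order $\omega_0^2$ cancel, and
\[
|p(e^{i\omega})|\lesssim\omega_0^3\lesssim\lambda^{3/2}+r^{3/2}\lesssim(s^{-1/2}+c^4)\lambda .
\]
Thus \eqref{eq:crit} holds for large $C$ and small $c$, and each recursion has a growing solution.

Now let $\alpha_k\to1$. The real $4\times4$ matrices that advance $(\iter xk,\iter vk)$ by one pass converge to the corresponding matrix $\mb T$ for $\alpha_k\equiv1$. We have just shown that $\mb T$ has spectral radius greater than one. Split the state as $\mb q_++\mb q_-$, where $\mb q_+$ lies in the spectral subspace for the eigenvalues of largest modulus and $\mb q_-$ lies in the complementary one. There are norms on these subspaces and numbers $t_+>t_->1$ such that $\|\mb{Tq}_+\|\ge t_+\|\mb q_+\|$ and $\|\mb{Tq}_-\|\le t_-\|\mb q_-\|$. Every matrix close enough to $\mb T$ preserves the cone $\|\mb q_+\|\ge\|\mb q_-\|$ and multiplies $\|\mb q_+\|$ there by at least $(t_++t_-)/2$. A nonzero state in this cone, at a sufficiently late pass, therefore grows geometrically.

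Finally, $\mb H_m+\mb R=\mb I$ on $\mathcal V_0$. For $1\le n\le N=s$, \eqref{eq:entries} and $s\ge3$ give $\mb H_m\preceq\frac12\mb I$ on $\mathcal V_n$, while $\mb R\preceq r\mb I\preceq\frac12\mb I$. Hence $\mb H_m+\nabla^2h\preceq\mb I$. \hfill$\square$

\end{document}
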